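\documentclass{amsart}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\vp}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\numberwithin{equation}{section}

\begin{document}

\title[An exact contraction principle]{An exact contraction principle for log-concave multipliers in high-dimensional normed spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An inequality of Pinelis can be read as saying that, in a two-dimensional normed space, a Gaussian average is at most $\E\max(|g_1|,|g_2|)$ times the corresponding Rademacher average. We show that the same pattern holds in all sufficiently high dimensions. If $p\ge1$, $d\ge d_0(p)$, and $\xi_1,\xi_2,\dots$ are independent with a common even log-concave density, then
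\[
\E\Big\|\sum\xi_ix_i\Big\|^p\le\E\max_{i\le d}|\xi_i|^p\;\E\Big\|\sum\vp_ix_i\Big\|^p
\]
for any number of vectors $x_i$ in any $d$-dimensional real normed space. The constant is the best possible, and the standard basis of $\ell_\infty^d$ is essentially the only extremizer. Applications in these dimensions include the exact Gaussian--Rademacher comparison constant and an extremal property of the cross-polytope. The dimensions $3\le d<d_0(p)$ remain open.
\end{abstract}

\maketitle

\section{Main result and discussion}

Let $x_1,\dots,x_n$ be vectors in a real normed space $V$. Let $\vp_1,\vp_2,\dots$ be independent Rademacher random variables (r.v.'s), and let $g_1,g_2,\dots$ be independent standard normal ones. For $\dim V=2$, Pinelis \cite[Theorem~1.1]{pinelis} found an explicit measure $\mu$ on $V^*$ such that $\|x\|=\int|\ell(x)|\,\mu(\dd\ell)$ for all $x$; the existence of $\mu$ goes back to Lindenstrauss \cite{lind}. Combining this with Szarek's inequality \cite{szarek},
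\begin{equation}\label{eq:szarek}
\sqrt2\,\E\Big|\sum v_i\vp_i\Big|\ge\Big(\sum v_i^2\Big)^{1/2}\quad\text{for all real }v_1,\dots,v_n,
\end{equation}
he obtained the bound $\sqrt2\,\E\|\sum\vp_ix_i\|\ge\int(\sum\ell(x_i)^2)^{1/2}\mu(\dd\ell)$ \cite[Corollary~2.2]{pinelis}.

By Fubini's theorem, the last integral equals $\sqrt{\pi/2}\,\E\|\sum g_ix_i\|$. Also, $2/\sqrt\pi$ is the mean of $\max(|g_1|,|g_2|)$. Hence the bound can be written without $\mu$:
\begin{equation}\label{eq:plane}
\E\Big\|\sum g_ix_i\Big\|\le\E\max(|g_1|,|g_2|)\;\E\Big\|\sum\vp_ix_i\Big\|\quad\text{if }\dim V=2.
\end{equation}
Let us compare this with the contraction principle \cite[Theorem~4.4]{LT}. If $\xi_1,\xi_2,\dots$ are independent symmetric r.v.'s and $M_j:=\max_{i\le j}|\xi_i|$, then that principle, applied conditionally on the $|\xi_i|$'s, gives
\begin{equation}\label{eq:contr}
\E\Big\|\sum_{i=1}^n\xi_ix_i\Big\|^p\le\E M_n^p\;\E\Big\|\sum_{i=1}^n\vp_ix_i\Big\|^p\quad\text{for }p\ge1.
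\end{equation}
So \eqref{eq:plane} is an instance of \eqref{eq:contr} in which the number of summands has been replaced by the dimension, with no loss in the constant. Is this a peculiarity of the plane? Additive decompositions are generally unavailable in higher dimensions, but the answer turns out to be no.

Some notation is needed. Write $\|W\|_s:=(\E|W|^s)^{1/s}$ for a real r.v.\ $W$. Let $\Pi=(\Pi_{ij})$ be the orthogonal projection of $\R^n$ onto the orthogonal complement of $\{t\in\R^n\colon\sum t_ix_i=0\}$, and let $a_i:=\Pi_{ii}\in[0,1]$. The sum of the $a_i$'s is the dimension of the span of the $x_i$'s.

\begin{theorem}\label{th}
For each real $p\ge1$ there are numbers $d_0(p)$ and $c(p)>0$, depending only on $p$, with the following property. Let $\xi_1,\xi_2,\dots$ be independent r.v.'s with a common even log-concave density. Let $V$ be a real normed space of finite dimension $d\ge d_0(p)$. Then, for all $n$ and all $x_1,\dots,x_n\in V$,
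\begin{equation}\label{eq:main}
\E\Big\|\sum_{i=1}^n\xi_ix_i\Big\|^p\le\E M_d^p\;\E\Big\|\sum_{i=1}^n\vp_ix_i\Big\|^p.
\end{equation}
If the $x_i$'s span $V$, then the factor $\E M_d^p$ can be replaced by
\begin{equation}\label{eq:deficit}
\Big(\|M_d\|_p-c(p)\,\E(M_d-M_{d-1})\sum_{i=1}^na_i\sqrt{1-a_i}\Big)^p.
\end{equation}
Unless all the $x_i$'s are zero, equality holds in \eqref{eq:main} if and only if exactly $d$ of them are nonzero, say $x_1,\dots,x_d$, and $\|\sum_{i\le d}t_ix_i\|=\|x_1\|\max_{i\le d}|t_i|$ for all real $t_1,\dots,t_d$.
\end{theorem}

For instance, when $p=1$, the constant in \eqref{eq:main} is $d/(d+1)$ for the uniform distribution on $[-1,1]$, and it is $1+\frac12+\dots+\frac1d$ for the density $\frac12e^{-|t|}$.

The idea of the proof is as follows. One obtains \eqref{eq:contr} by slicing the vector $(\xi_i)$ into horizontal layers, each of which is a vector of signs with some coordinates set to zero. The upper layers have few nonzero coordinates and so have room to spare. Linear relations among the $x_i$'s allow us to move the peaks of $(\xi_i)$ into this room. Our first lemma says how much room there is.

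Let $e_1,\dots,e_n$ be the standard basis of $\R^n$, let $|\cdot|$ be the Euclidean norm, and let $\vp:=(\vp_1,\dots,\vp_n)$. For $t\in\R^n$ and $A\subseteq[n]:=\{1,\dots,n\}$, put $t_A:=\sum_{i\in A}t_ie_i$. Call a random set $A\subseteq[n]$ \emph{sparse} if there is an exchangeable pair $(A_1,A_2)$ of disjoint random sets such that $A_1$ is distributed as $A$ and $\P(j\in A_2\mid A_1)\le\frac12$ for all $j$. We shall use the following examples.
\begin{itemize}
\item A uniformly random $k$-element subset of an $N$-element set is sparse if $k\le N/3$: take a uniformly random pair of disjoint $k$-element subsets.
\item A set to which the elements of a given set are admitted independently with probability $u\le\frac13$ is sparse: send each element to $A_1$, to $A_2$, or to neither, with probabilities $u,u,1-2u$.
\item The union of two independent sparse subsets of disjoint ground sets is sparse.
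\end{itemize}

\begin{lemma}\label{lem:room}
Let $U$ be a random element independent of $\vp$, and let $A=A(U)$ be sparse. Suppose that a random vector $z=z(U,\vp_A)$ in $\R^n$ is odd in $\vp_A$ and satisfies $z_A=0$ and $|z|\le\frac16$. Then, for every convex function $\Phi\colon\R^n\to\R$,
\begin{equation}\label{eq:room}
\E\Phi(\vp_A+z)\le\E\Phi(\vp).
\end{equation}
\end{lemma}

Of course, for $z=0$ inequality \eqref{eq:room} holds without sparsity, by Jensen's inequality.

The second lemma concerns the distribution of $|\xi_1|$. Define the decreasing function $R$ on $(0,1)$ by $\P(|\xi_1|>R(u))=u$, and let
\[
\theta(u):=-uR'(u),\qquad m_j:=\E M_j^p,\qquad\Delta_j:=m_j-m_{j-1}.
\]
Below, $c$ and $C$, with or without subscripts, are positive constants depending only on $p$. Those without subscripts may change from line to line.

\begin{lemma}\label{lem:quant}
Let $d\ge4$, let the $\xi_i$'s be as in Theorem~\ref{th}, and scale them so that $\theta(1/d)=1$. Put $r:=R(1/d)$. Then, for $0<u\le v<1$,
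\begin{equation}\label{eq:R}
\theta(u)\ln\frac vu\le R(u)-R(v)\le\theta(v)\ln\frac vu,\qquad\theta(u)\le1+du.
\end{equation}
Moreover, $m_d\le Cr^p$ and
\begin{equation}\label{eq:Delta}
c_1r^{p-1}/d\le\Delta_j\le C_1r^{p-1}/d\quad\text{for }d/2\le j\le2d.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:room}]
For each value of $A$, the admissible odd functions $\vp_A\mapsto z$ form a compact set. Choosing one that maximizes the conditional expectation of $\Phi(\vp_A+z)$, we may assume that $z=z(A,\vp_A)$.

Take $(A_1,A_2)$ as in the definition of sparsity, independent of $\vp$. Define $z^1$ by
\[
z^1_j:=z_j(A_1,\vp_{A_1})\,\frac{\one\{j\notin A_2\}}{\P(j\notin A_2\mid A_1)},
\]
and define $z^2$ in the same way with the indices interchanged. Then $\E(z^k\mid A_k,\vp)=z(A_k,\vp_{A_k})$ and $|z^k|\le\frac13$ for $k=1,2$. By Jensen's inequality, it suffices to prove that
\begin{equation}\label{eq:two}
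\E\Phi(\vp_{A_1}+z^1)+\E\Phi(\vp_{A_2}+z^2)\le2\E\Phi(\vp)
\end{equation}
for each fixed value of $(A_1,A_2)$. Both $z^1$ and $z^2$ are supported on $B:=[n]\setminus(A_1\cup A_2)$, and both have mean zero.

The vectors $\E\psi(\vp_B)\vp_B$, where $\psi$ is odd and $|\psi|\le\frac12$, form a compact convex subset of $\R^B$. Its support function is $v\mapsto\frac12\E|v\cdot\vp_B|$. By \eqref{eq:szarek}, this set contains the ball of radius $1/(2\sqrt2)>\frac13$. So there are functions $\psi_k=\psi_k(\vp_{A_k},\vp_B)$, odd in $\vp_B$, such that $|\psi_k|\le\frac12$ and $\E(\psi_k\vp_B\mid\vp_{A_k})=z^k$. Put
\[
w_1:=1+\psi_1-\psi_2,\qquad w_2:=1-\psi_1+\psi_2.
\]
These weights are nonnegative. Since the $\psi_k$'s are odd in $\vp_B$ and $\E z^1=\E z^2=0$, we have
\[
\E(w_k\mid\vp_{A_k})=1,\qquad\E(w_k\vp\mid\vp_{A_k})=\vp_{A_k}+z^k.
\]
Hence $\E\Phi(\vp_{A_k}+z^k)\le\E w_k\Phi(\vp)$. As $w_1+w_2=2$, \eqref{eq:two} follows.
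\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quant}]
The density $h$ of $|\xi_1|$ is nonincreasing and log-concave, so the hazard rate of $|\xi_1|$ is nondecreasing. Since $\theta(u)=u/h(R(u))$, it follows that $\theta(u)$ is nondecreasing and $\theta(u)/u$ is nonincreasing. Thus $\min(1,du)\le\theta(u)\le\max(1,du)$. The formula $R(u)=\int_u^1\theta(v)\,\dd v/v$ now gives \eqref{eq:R} and also $r\ge\ln d\ge1$. Consequently, $R(u)\le r\big(1+\ln_+\frac1{du}\big)$, where $\ln_+:=\max(0,\ln)$. Next,
\[
m_d=d\int_0^1R(u)^p(1-u)^{d-1}\dd u,\qquad
\Delta_j=p\int_0^1R(u)^{p-1}\theta(u)(1-u)^{j-1}\dd u.
\]
The upper bounds follow because $(1-u)^{j-1}\le e^{-du/4}$ for $j\ge d/2$. For the lower bound, integrate only over $[\frac1{2d},\frac1d]$, where $R\ge r$, $\theta\ge\frac12$, and $(1-u)^{j-1}\ge\frac1{16}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th}]
Until the last step we assume that the $x_i$'s span $V$ and that $d$ is large enough in terms of $p$. Scale the $\xi_i$'s as in Lemma~\ref{lem:quant}. Let $f(t):=\|\sum t_ix_i\|$ for $t\in\R^n$, and scale the $x_i$'s so that $\E f(\vp)^p=1$.

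We have $f=f\circ\Pi$. If $v\cdot t\le f(t)$ for all $t$, then $v=\Pi v$, and $|v|\le\sqrt2$ by \eqref{eq:szarek}. Since $f$ is the supremum of such linear forms,
\begin{equation}\label{eq:lip}
f(t)\le\sqrt2\,|\Pi t|\le\sqrt2\,|t|,\qquad f(e_i)\le\sqrt{2a_i}.
\end{equation}
Also $f(e_i)\le1$, by Jensen's inequality. The linear relations to be used are carried by the vectors $b_i:=\Pi e_i-a_ie_i$. The $i$th coordinate of $b_i$ is zero, and
\begin{equation}\label{eq:b}
|b_i|^2=\sum_{j\ne i}\Pi_{ij}^2=a_i(1-a_i),\qquad\Pi b_i=(1-a_i)\Pi e_i.
\end{equation}

\smallskip
\emph{Step 1: Splitting the indices.}
Let $\delta:=\big(c_1/(14pC_1)\big)^2<\frac12$, with $c_1$ and $C_1$ from \eqref{eq:Delta}. Let $H$ consist of all $i$ with $a_i>1-\delta$. If there are fewer than $d/2$ such indices, append zero vectors to the list $x_1,\dots,x_n$ (for them $a_i=0$) and add their indices to $H$, until $H$ has $\lceil d/2\rceil$ elements. Let $L$ be the set of the remaining indices, so that $1-a_i\ge\delta$ on $L$. Let $N$ be the cardinality of $H$. Then $d/2\le N\le2d$. Put
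\[
\alpha:=\sum_{i\in L}a_i\le d,\qquad\beta:=\sum_{i\in H}\sqrt{1-a_i},\qquad\kappa:=\alpha+\beta.
\]
Note that $N-d=\sum_{i\in H}(1-a_i)-\alpha$. We claim that
\begin{equation}\label{eq:count}
N-d\le\sqrt\delta\,\beta-\frac\alpha3,\qquad\sum_ia_i\sqrt{1-a_i}\le\kappa,\qquad\sqrt\alpha\le\kappa.
\end{equation}
If no vectors were appended, the first inequality holds because $1-a_i<\delta$ on $H$. Otherwise it holds because $N-d\le-d/3$. The second inequality is clear, and so is the third if $\alpha\ge1$. If $\alpha<1$, then the integer $N-d$ exceeds $-1$. So $\sum_{i\in H}(1-a_i)\ge\alpha$, whence $\beta\ge\sqrt\alpha$.

\smallskip
\emph{Step 2: The top layer.}
Let $D:=\sum_{i\in H}(1-f(e_i)^p)$. Apply Lemma~\ref{lem:room} with $\Phi=f^p$ and $A=\{I\}$, where $I$ is uniformly distributed on $H$. Take $z=\vp_Ib_I/(6\sqrt{1-a_I})$, with $z=0$ if $a_I=1$. By \eqref{eq:b}, the result is
\[
\sum_{i\in H}\Big(1+\tfrac16\sqrt{1-a_i}\Big)^pf(e_i)^p\le N.
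\]
Hence $\sum_{i\in H}\sqrt{1-a_i}\,f(e_i)^p\le6D$. Also, $\sum_{i\in H}\sqrt{1-a_i}\,(1-f(e_i)^p)\le D$. Adding, we get
\begin{equation}\label{eq:D}
D\ge\beta/7.
\end{equation}

\smallskip
\emph{Step 3: Moving the peaks.}
Write $\xi_i=\vp_iR(u_i)$, where the $u_i$'s are independent, uniform on $(0,1)$, and independent of $\vp$. Let $\xi:=(\xi_1,\dots,\xi_n)$. Let $\F$ be the $\sigma$-algebra generated by the order statistics of $(u_i)_{i\in H}$. Given $\F$, these values are assigned to the elements of $H$ uniformly at random, independently of $(u_i)_{i\in L}$ and $\vp$.

Let $M=|\xi_I|$ and $T=R(q)$ be the largest and the second largest of the $|\xi_i|$'s with $i\in H$. Put $\tau:=\theta(q)$. The r.v.'s $M,T,q,\tau$ are $\F$-measurable, and $I$ is uniform on $H$ given $\F$. We have
\[
\P(q>u)\le(1+Nu)(1-u)^{N-1}\le(1+2du)e^{-du/4}.
\]
Therefore
\begin{equation}\label{eq:q}
\E e^{dq/8}\le C,\qquad\tau\le1+dq.
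\end{equation}
With $A_s:=\{i\colon|\xi_i|>s\}$, the decomposition into layers reads
\[
\xi=\int_0^T\vp_{A_s}\,\dd s+(M-T)\vp_Ie_I+y,\qquad y:=\sum_{i\in L}\vp_i(|\xi_i|-T)_+e_i.
\]
By \eqref{eq:b}, the peaks $y$ can be traded for the vector
\[
z:=\sum_{i\in L}\frac{y_i}{1-a_i}\,b_i,\quad\text{which satisfies }\Pi z=\Pi y.
\]
We shall place most of $z$ in the layers between $T_0:=R(q_0)$ and $T$, where $q_0:=d^{-2/3}$. Let $B:=A_{T_0}$, $\lambda:=T-T_0$, and
\[
\cE:=\{q\le d^{-5/6},\ \#(B\cap H)\le2Nq_0\},\qquad\cG:=\cE\cap\{|z|\le\lambda/6\}.
\]
Then $\cE\in\F$. By the above bound on $\P(q>u)$, Chernoff's bound for the binomial distribution, and \eqref{eq:R},
\begin{equation}\label{eq:E}
\P(\cE^c)\le Ce^{-cd^{1/6}},\qquad\lambda\ge\tfrac16\,\tau\ln d\quad\text{on }\cE.
\end{equation}
Finally, put
\[
z^0:=\one_{\cG}\,z_{[n]\setminus B},\qquad X:=\xi-y+z^0,\qquad Z:=z-z^0.
\]
Since $\Pi\xi=\Pi(X+Z)$, we have $f(\xi)\le f(X)+f(Z)$.

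\smallskip
\emph{Step 4: The main term.}
We have $X=\int_0^M\zeta_s\,\dd s$, where
\[
\zeta_s:=\begin{cases}
\vp_Ie_I&\text{if }T\le s<M,\\
\vp_{A_s}+z^0/\lambda&\text{if $\cE$ occurs and }T_0<s<T,\\
\vp_{A_s}&\text{otherwise.}
\end{cases}
\]
Condition on $\F$. In the first case, $\E(f(\zeta_s)^p\mid\F)=1-D/N$. In the third case, this conditional expectation is at most $1$ by Jensen's inequality.

Consider the second case. The set $A_s\cap H$ is a uniformly random subset of $H$ of a fixed size, which is at most $2Nq_0\le N/3$. The elements of $L$ enter $A_s$ independently, with a common probability at most $q_0\le\frac13$. So $A_s$ is sparse. The vector $z^0/\lambda$ has length at most $\frac16$ and vanishes on $B\supseteq A_s$. It involves only those signs $\vp_i$ for which $|\xi_i|>T>s$, and it is odd in these signs. Thus Lemma~\ref{lem:room}, with $U=(u_i)$, gives $\E(f(\zeta_s)^p\mid\F)\le1$.

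By H\"older's inequality, $f(X)^p\le M^{p-1}\int_0^Mf(\zeta_s)^p\,\dd s$. Hence
\[
\E f(X)^p\le m_N-\frac DN\,\E M^{p-1}(M-T).
\]
Deleting a fixed index from $H$ changes the maximum from $M$ to $T$ with conditional probability $1/N$, and otherwise leaves it unchanged. So
\[
N\Delta_N=\E(M^p-T^p)\le p\E M^{p-1}(M-T).
\]
Moreover, by \eqref{eq:Delta}, $m_N-m_d$ equals $N-d$ times a number between $c_1r^{p-1}/d$ and $C_1r^{p-1}/d$. Using \eqref{eq:count}, \eqref{eq:D}, and the choice of $\delta$, we obtain
\[
\E f(X)^p\le m_d+\Big(C_1\sqrt\delta\,\beta-\frac{c_1\alpha}3-\frac{c_1\beta}{7p}\Big)\frac{r^{p-1}}d
\le m_d-\frac{c_1\kappa}{14p}\,\frac{r^{p-1}}d.
\]
Since $t\mapsto t^{1/p}$ is concave and $m_d\le Cr^p$, it follows that
\begin{equation}\label{eq:X}
\|f(X)\|_p\le\|M_d\|_p-c_2\kappa/d.
\end{equation}

\smallskip
\emph{Step 5: The remainder.}
Let $\gamma:=\sqrt\delta/8$, $\eta:=\gamma/144$, and $\rho:=1+\eta<\frac65$. We shall show that
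\begin{equation}\label{eq:Z}
\|f(Z)\|_\rho\le C\kappa\,d^{-1-\eta/2}.
\end{equation}
The factor $\kappa$ is essential here, because the gain in \eqref{eq:X} can be arbitrarily small. By \eqref{eq:lip},
\begin{equation}\label{eq:three}
f(Z)\le\one_{\cE}f(z_B)+\sqrt2\,|z|\one_{\cE^c}+\sqrt2\,|z|\one_{\cE\setminus\cG}.
\end{equation}
Given $\F$, the r.v.'s $y_i$ with $i\in L$ are independent and symmetric. By \eqref{eq:R}, $|y_i|\le\tau\ln_+(q/u_i)$, so that $\E(y_i^2\mid\F)\le2q\tau^2$. Since $z_j=\sum_{i\in L\setminus\{j\}}\Pi_{ij}y_i/(1-a_i)$, \eqref{eq:b} yields
\begin{equation}\label{eq:var}
\E(z_j^2\mid\F)\le Cq\tau^2a_j(1-a_j),\qquad\E(|z|^2\mid\F)\le Cq\tau^2\alpha.
\end{equation}

Consider the first term in \eqref{eq:three}. Given $\F$, the event $\{j\in B\}$ is independent of $z_j$, and on $\cE$ its conditional probability is at most $2q_0$. So, by \eqref{eq:var} and \eqref{eq:q},
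\[
\E\one_{\cE}\one\{j\in B\}\,|z_j|^\rho\le Cq_0\big(a_j(1-a_j)/d\big)^{\rho/2}.
\]
As $f(z_B)\le\sum_{j\in B}\sqrt{2a_j}\,|z_j|$, Minkowski's inequality and \eqref{eq:count} give
\[
\|\one_{\cE}f(z_B)\|_\rho\le Cd^{-1/2-2/(3\rho)}\sum_ja_j\sqrt{1-a_j}\le C\kappa\,d^{-19/18}.
\]

For the second term, H\"older's inequality, \eqref{eq:var}, \eqref{eq:q}, \eqref{eq:E}, and \eqref{eq:count} give
\[
\big\||z|\one_{\cE^c}\big\|_\rho\le C\sqrt\alpha\;\P(\cE^c)^{1/3}\le C\kappa\,d^{-2}.
\]

For the third term we use the hyperbolic cosine, as in \cite{pinelis94}. The convexity of $t\mapsto\cosh\sqrt t$ implies that $\cosh|v+w|+\cosh|v-w|\le2\cosh|v|\cosh|w|$ for all $v,w\in\R^n$. The $i$th summand in the definition of $z$ has length at most $\tau\sqrt{a_i/\delta}\,\ln_+(q/u_i)$. So, averaging over one sign at a time, we get for $W:=\gamma|z|/\tau$
\begin{align*}
\E(\cosh W\mid\F)&\le\prod_{i\in L}\int_0^1\cosh\Big(\frac{\sqrt{a_i}}8\ln_+\frac qu\Big)\dd u
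=\prod_{i\in L}\Big(1+\frac{qa_i}{64-a_i}\Big)\\
&\le e^{q\alpha/63}\le1+\frac\alpha d\,e^{dq/63};
\end{align*}
the last inequality uses $\alpha\le d$ and the convexity of the exponential. On $\cE\setminus\cG$ we have $W>\frac\gamma{36}\ln d\ge1$ by \eqref{eq:E}, and hence
\[
W^\rho\le Ce^{-W/2}(\cosh W-1)\le Cd^{-2\eta}(\cosh W-1).
\]
Therefore, by \eqref{eq:q},
\[
\E|z|^\rho\one_{\cE\setminus\cG}\le C\alpha\,d^{-1-2\eta}\,\E\tau^\rho e^{dq/63}\le C\alpha\,d^{-1-2\eta}.
\]
Now $\alpha^{1/\rho}\le\max(\alpha,\sqrt\alpha)\le\kappa$ and $(1+2\eta)/\rho\ge1+\eta/2$. This proves \eqref{eq:Z}.

\smallskip
\emph{Step 6: Conclusion.}
Let $Y:=f(\xi)$. Since $\xi$ has a log-concave density and $f$ is a seminorm, Borell's lemma \cite{borell}, \cite[Appendix~III]{MS} states that $\|Y\|_s\le Cs\|Y\|_1$ for all $s\ge1$. Hence $\|Y^{p-1}\|_{\rho/(\rho-1)}\le C\|Y\|_p^{p-1}$, and by H\"older's inequality
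\[
\E Y^p\le\E Y^{p-1}\big(f(X)+f(Z)\big)\le\|Y\|_p^{p-1}\big(\|f(X)\|_p+C\|f(Z)\|_\rho\big).
\]
By \eqref{eq:X} and \eqref{eq:Z}, there is a number $d_1(p)$ such that $\|Y\|_p\le\|M_d\|_p-c_2\kappa/(2d)$ for $d\ge d_1(p)$. Also, $\E(M_d-M_{d-1})\le C/d$, by \eqref{eq:Delta} with $p=1$. In view of \eqref{eq:count}, this proves \eqref{eq:main} for spanning systems, with the improved factor \eqref{eq:deficit}.

Let $d_0(p):=\max(3,d_1(p)+1)$. If the $x_i$'s do not span $V$, complete them to a spanning system of a hyperplane by adding vectors whose norms tend to zero. In the limit we get \eqref{eq:main} with $m_{d-1}<m_d$ in place of $m_d$.

Suppose now that equality holds in \eqref{eq:main} and that not all the $x_i$'s vanish. Then they span $V$, and by \eqref{eq:deficit} each $a_i$ is $0$ or $1$. Since $a_i=0$ exactly when $x_i=0$, we may discard the zero vectors and assume that $n=d$. The contraction principle gives $\E f(\sum t_i\vp_ie_i)^p\le\max t_i^p$ for $t\in[0,\infty)^d$. Equality must hold here for almost all $t$ near the origin, and hence for all $t$, by continuity and homogeneity.

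Thus $f(e_i)=1$, and then convexity forces $f(e_i+u)^p+f(e_i-u)^p=2$ whenever $u\in[-1,1]^d$ and $u_i=0$. So $f(e_i+u)^p$ is both convex and concave in such $u$, and therefore has the form $1+\sum_{j\ne i}c_{ij}u_j$. For distinct $i,j,k$, $s=\pm1$, and $|t|\le1$, we have $f(e_i+se_j+te_k)=f(e_j+se_i+ste_k)$. Hence $c_{ik}=sc_{jk}$ for both signs $s$, so that $c_{ik}=0$. That is, $f(t)=\max|t_i|$. Conversely, this $f$ obviously gives equality.
\end{proof}

Let us compare Theorem~\ref{th} with earlier work. For Gaussian multipliers, \eqref{eq:contr} is the classical comparison with a factor of order $\sqrt{\ln n}$ \cite[Section~4.2]{LT}. Maurey and Pisier \cite{MP} showed that the factor can be taken independent of $n$ exactly when the space has finite cotype. For $d$-dimensional spaces, the order $\sqrt{\ln d}$ follows by a routine truncation, recalled in the next section, and no novelty is claimed for it. What appears to be new is the exact constant, together with the case of equality. The closest predecessor we know is \eqref{eq:plane}, whose proof reduces the problem to the real line. The proof above also rests on Szarek's inequality, but any constant in \eqref{eq:szarek} would serve.

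The number $\E M_d$ also arises from Gaussian measures of sections of the cube. In the line of work begun by Vaaler \cite{vaaler} and Meyer and Pajor \cite{MeP}, it is known that a central $d$-dimensional section of $[-t,t]^n$ has $d$-dimensional Gaussian measure at least that of $[-t,t]^d$; see \cite{BGMN}. Since $f=f\circ\Pi$, this yields the Gaussian case of \eqref{eq:main} with the \emph{maximum} over the signs $\vp_i$ on the right. Theorem~\ref{th} replaces the maximum by the average when $d$ is large.

\begin{remark}\label{rem}
Some restrictions in Theorem~\ref{th} are necessary. For $d=p=1$, inequality \eqref{eq:main} fails when $n=2$ and $x_1=x_2\ne0$, because $\E|\xi_1+\xi_2|=\E M_2>\E M_1$. Also, no $d_0(1)$ works for all symmetric distributions. Indeed, let $|\xi_i|$ be $1$ with probability $u$ and $0$ otherwise, and let $x_1=\dots=x_n\ne0$. By the central limit theorem, the ratio of the two averages tends to $\sqrt u$ as $n\to\infty$. This exceeds $du\ge\E M_d$ if $u<d^{-2}$.

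On the other hand, our $d_0(p)$, though effective, is very large. We do not know whether \eqref{eq:main} holds for $3\le d<d_0(p)$, even for Gaussian multipliers and $p=1$.
\end{remark}

\section{Applications}

Let $K_d$ be the smallest constant such that $\E\|\sum g_ix_i\|\le K_d\E\|\sum\vp_ix_i\|$ for all finite families of vectors in all $d$-dimensional real normed spaces. By \eqref{eq:plane}, $K_2=2/\sqrt\pi$.

\begin{corollary}\label{cor:K}
For all $d\ge d_0(1)$, just as for $d=2$,
\[
K_d=\E\max_{i\le d}|g_i|.
\]
For every $d\ge1$, one has $\E\max_{i\le d}|g_i|\le K_d\le\sqrt{2\ln d}+\sqrt2$.
\end{corollary}

The lower bound is given by the standard basis of $\ell_\infty^d$, so the first statement follows from Theorem~\ref{th}. For the last bound, let $\E f(\vp)=1$ and $t:=\sqrt{2\ln d}$. Write $(g_i)$ as its truncation at the level $t$ plus a remainder $y$. By the contraction principle, the truncation contributes at most $t$. By \eqref{eq:lip},
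\[
\big(\E f(y)\big)^2\le2\E|\Pi y|^2\le2d\,\E(|g_1|-t)_+^2\le2de^{-t^2/2}=2.
\]

\begin{center}
***
\end{center}

The theorem also has a geometric form. For a compact convex set $K\subset\R^n$, let $w(K)$ be its mean width. Let $w_{\mathrm{diag}}(K)$ be the average of its widths in the $2^n$ diagonal directions $(\pm1,\dots,\pm1)/\sqrt n$.

\begin{corollary}
Let $n\ge d\ge d_0(1)$. Among all origin-symmetric compact convex sets $K\ne\{0\}$ in $\R^n$ of dimension at most $d$, the ratio $w(K)/w_{\mathrm{diag}}(K)$ is maximized precisely by the dilates of the coordinate cross-polytopes $\operatorname{conv}\{\pm e_i\colon i\in J\}$, where $J\subseteq[n]$ has $d$ elements.
\end{corollary}

Indeed, the support function $f$ of $K$ is a seminorm whose kernel has codimension at most $d$. Up to a factor depending only on $n$, the ratio in question is $\E f(g_1,\dots,g_n)/\E f(\vp)$. With uniform multipliers in place of Gaussian ones, one has $\E M_d^p=d/(d+p)$, which gives the following comparison between a cube and its vertex set.

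\begin{corollary}
Let $p\ge1$ and $n\ge d\ge d_0(p)$. If $f$ is a seminorm on $\R^n$ whose kernel has codimension at most $d$, then
\[
\int_{[-1,1]^n}f(t)^p\,\dd t\le\frac d{d+p}\sum_{t\in\{-1,1\}^n}f(t)^p,
\]
and the factor $d/(d+p)$ cannot be decreased.
\end{corollary}

\begin{center}
***
\end{center}

Finally, let us return to the starting point. Put $S:=\sum\vp_ix_i$ and $G:=\sum g_ix_i$. For norms with an additive decomposition, the refinement in \cite{pinelis} of the Lata{\l}a--Oleszkiewicz inequality \cite{LO} amounts to the chain
\begin{equation}\label{eq:chain}
2\big(\E\|S\|\big)^2\ge\frac\pi2\big(\E\|G\|\big)^2\ge\E\|S\|^2.
\end{equation}
The comparison of the two outer terms holds for every norm \cite{LO}. However, \emph{each of the two inequalities in \eqref{eq:chain} can fail in dimension three.}

The first fails because $K_3\ge\E\max_{i\le3}|g_i|>2/\sqrt\pi$, and Corollary~\ref{cor:K} gives its exact replacement in high dimensions. For the second, take $\|(u,v,w)\|:=\max(|u|,|v|+|w|)$ and, for small $t>0$,
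\[
x_1:=(1,t,0),\qquad x_2:=(1,-t,0),\qquad x_3:=(0,0,t/5).
\]
Then $\E\|S\|^2=2+2.42\,t^2$. The r.v.\ $\|G\|$ is distributed as $\sqrt2\max(|g_1|,tQ)$, where $Q:=|g_2|+|g_3|/(5\sqrt2)$. Since $\E\max(|g_1|,s)\le\sqrt{2/\pi}\,(1+s^2/2)$ for $s\ge0$,
\[
\frac\pi2\big(\E\|G\|\big)^2\le2+2t^2\E Q^2+O(t^4),\qquad2\E Q^2=2+\frac{4\sqrt2}{5\pi}+\frac1{25}<2.41.
\]
So the second inequality in \eqref{eq:chain} is violated for all small enough $t$.

\end{document}
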